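# Approximability and the Value of Lookahead for Diffusion Maximization in Evolving Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network changes during a cascade, an additional initiator can reduce the spread, and the guarantee of the greedy algorithm is lost. We determine what can be guaranteed instead. Consider $N$ nodes, a fixed number $n$ of snapshots, and initiators that may be activated at any time. For the transient Independent Cascade model, and for the persistent one with time-varying probabilities, we give a randomized polynomial-time algorithm with ratio $O(N^{\gamma(n)})$. Here $\gamma(n)=1-1/\lceil n/3\rceil$, with the single exception $\gamma(3)=1/3$. We prove that no smaller exponent is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the transient model, the algorithm needs to see only three snapshots ahead. For the SIR model with any fixed positive transmission and recovery probabilities, we prove $N^{1-\varepsilon}$-hardness on undirected sequences of $O(\log N)$ snapshots. Finally, for fixed $n$ and worst-case budgets, we determine up to constant factors the competitive ratio of online algorithms that see $m$ snapshots ahead. We do so for the transient cascade model and for three monotone evolving models.

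**Keywords:** Diffusion Maximization; Evolving Networks; Hardness of Approximation; Online Algorithms

## 1. INTRODUCTION

Diffusion maximization asks for a few initiators from which an item spreads to as much of a social network as possible. On a static graph, the spread under the standard models is monotone and submodular, so a greedy algorithm comes within a constant factor of the optimum [10].

Many networks change while the item spreads. Gayraud, Pitoura and Tsaparas [7] extended the standard models to sequences of graphs, and allowed each initiator to be activated at a time of our choice. They found that the spread of an evolving cascade need be neither submodular nor monotone. A node that is reached too early wastes its chance to transmit, and blocks a later cascade. They pointed to the need for new algorithms. They also asked how the quality of the selection depends on what is known about the future, for example when only the next $m$ graphs are visible.

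In this work we study both questions. Let

$$\gamma(3)=\frac13,\qquad \gamma(n)=1-\frac1{\lceil n/3\rceil}\quad (n\neq3).$$

For $N$ nodes, $n$ snapshots, and initiators that may be activated at any time, we make the following contributions.

- We give a randomized polynomial-time $O(N^{\gamma(n)})$-approximation for the evolving cascade models of [7] and for the SIR model (Theorem 1).
- For both non-monotone cascade models of [7] and every fixed $n\ge3$, we show that improving the exponent is NP-hard (Theorem 2).
- For SIR with any fixed positive transmission and recovery probabilities, we prove $N^{1-\varepsilon}$-hardness on undirected sequences of $O(\log N)$ snapshots (Theorem 3).
- For fixed $n$ and a window of $m$ snapshots, we show that the best competitive ratio, in the worst case over budgets, is $\Theta(N^{1-1/d})$. For the three monotone models of [7], $d=\lceil n/m\rceil$ (Theorem 4). For the transient cascade model, $d=1+\lceil (n-m)/\min(m,3)\rceil$ (Theorem 5).

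For transient cascades the two answers meet. A polynomial-time algorithm that sees three snapshots ahead already attains the best worst-case exponent available to a polynomial-time algorithm that knows the whole future. The reason is that a node needs one step to activate a blocker, and the blocker needs a second step to disable a target. Cooperation between initiators can therefore first pay off in the fourth step.

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 treats known graph sequences, and Section 6 treats limited lookahead. Section 7 concludes.

## 2. RELATED WORK

**Evolving networks:** The closest work is [7], which classifies the models by monotonicity and submodularity and evaluates greedy selection experimentally. Erkol et al. [3, 4] study SIR on temporal networks. They show that submodularity fails, although greedy selection performs well on their data. Selection from predicted snapshots is studied experimentally in [15], and [16] surveys the area. Deligkas et al. [2] prove NP-hardness and W[2]-hardness for scheduling a fixed source in a model with reinfection. Gargano et al. [6] prove inapproximability of target set selection with time-limited influence. We know of no earlier tight approximation or competitive bounds for the non-monotone models of [7].

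**Non-submodular diffusion:** Polynomial inapproximability is known on static graphs when the local activation rule is itself non-submodular [10, 11, 14]. In the cascade models studied here, one successful contact always suffices, so the hardness must come from timing.

**Techniques:** We use the greedy bound of Nemhauser et al. [13] and the hardness of independent set [8, 17], which we amplify by taking tuples of vertices, as in graph products [1]. Random subsampling is a familiar tool for non-monotone objectives [5]. Our three-snapshot reduction resembles the one of He and Kempe [9] for influence difference maximization. The coupling in Lemma 6 adapts the antisense coupling of Mossel and Roch [12].

## 3. PRELIMINARIES

**Evolving graphs:** The input is a sequence of directed graphs $G^t=(V,E^t)$, $t=1,\dots,n$, with $|V|=N$. An undirected edge stands for both directions. Step $t$ takes place on $G^t$, and only nodes active by time $t-1$ can transmit in it. An *initiator* $v^t$, with $0\le t<n$, is activated at time $t$ unless it is already active. Active nodes stay active.

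**Diffusion models:** The first four models are those of [7].

- *Transient cascade* (tEIC). A node $u$ activated at time $t$ tries each edge $(u,v)\in E^{t+1}$ once, and succeeds independently with probability $p^{t+1}_{uv}$.
- *Persistent cascade* (pEIC). The node tries $(u,v)$ once, at the first step after $t$ in which that edge is present, with the probability of that step. The probabilities are *fixed* if they do not depend on the step, and *general* otherwise.
- *Transient threshold* (tELT). Edges have weights $b_{uv}\ge0$ with $\sum_u b_{uv}\le1$, and nodes have independent uniform thresholds in $[0,1]$. A node is activated when the weight of its active in-neighbors in the current snapshot reaches its threshold.
- *Persistent threshold* (pELT). As in tELT, but a node counts, once each, all in-neighbors that it has met while they were active.
- *SIR* with parameters $\lambda,\mu$. After its activation a node is infectious for $R\ge1$ steps, where $\Pr[R>j]=(1-\mu)^j$. In each of these steps it transmits over each of its current edges independently with probability $\lambda$.

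The models pEIC with fixed probabilities, tELT and pELT are monotone, and in them it is best to activate the initiators at time 0 [7]. We call them the *monotone models*.

**Contact models:** A *contact model* assigns to every node $u$ and time $t$ a random list $L(u,t)$ of pairs $(v,t')$ with $t<t'\le n$. The lists are independent and can be sampled in polynomial time. If $u$ is activated at time $t$, it *contacts* $v$ at time $t'$ for each pair in $L(u,t)$. A node is activated at the first time at which it is contacted or is an initiator. The models tEIC, pEIC and SIR are all contact models.

## 4. PROBLEM DEFINITION

The *spread* $\sigma(\mathcal I)$ of an initiator set $\mathcal I$ is the expected number of nodes active at time $n$.

**Problem 1** (EvolveMaxSpread [7]). *Given a graph sequence and a budget $1\le k\le N$, find a set of at most $k$ initiators of maximum spread.*

We write $\mathrm{OPT}$ for the maximum. Requiring exactly $k$ initiators makes no difference, since extra initiators at time $n-1$ never reduce the spread. An algorithm has *ratio* $c$ if its expected spread is at least $\mathrm{OPT}/c$ on every instance.

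Our hardness results show that it is NP-hard to approximate the value $\mathrm{OPT}$. Since spreads can be estimated by simulation, they also exclude randomized polynomial-time algorithms with the stated ratios, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Problem 2** (window $m$, where $1\le m\le n$). *The sequence is fixed in advance but hidden, and $V,n,k$ are known. At time $t$ the algorithm has seen the snapshots up to $G^{\min(t+m,n)}$, with their probabilities or weights. It must then choose its initiators for time $t$, using at most $k$ in total.*

The *competitive ratio* is the ratio to the same value $\mathrm{OPT}$. Online algorithms may be randomized, and their running time is unrestricted unless we say otherwise.

## 5. KNOWN GRAPH SEQUENCES

### 5.1 An Approximation Algorithm

Fix a contact model. The *solo cascade* of $s^t$ is the diffusion with $s^t$ as its only initiator. For $j\in\{1,2,3\}$, let $D_j(s,t)$ consist of $s$ and of all nodes contacted by the nodes that this cascade activates at times $t,\dots,t+j-1$. Define

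$$f_{j,t}(S)=\mathbb E\,\Big|\bigcup_{s\in S}D_j(s,t)\Big|,$$

where all solo cascades use the same lists. This function is monotone and submodular. It ignores the blocking of one initiator by another.

We first show that these functions bound the growth of any diffusion. Given an initiator set, let $W_t$ consist of all initiator nodes and all nodes contacted, at any time, by a node activated before time $t$. Put $w_t=\mathbb E|W_t|$. Then $w_0\le k$, and $w_t$ is the spread for every $t\ge n$.

LEMMA 1. *Let $j\le3$, and let $X_{t'}$ be the set of nodes of $W_t$ activated exactly at time $t'$. Then*

$$w_{t+j}\le w_t+\sum_{t\le t'<\min(t+j,n)}\mathbb E\,f_{j,t'}(X_{t'}).$$

PROOF. Fix the lists and let $w\in W_{t+j}\setminus W_t$. Then $w$ is contacted by a node $x$ activated at a time in $[t,t+j-1]$. If $x\notin W_t$, then $x$ was activated by a contact from a node whose own activation time is smaller, but at least $t$. Continuing backwards, we obtain a chain of activations from some $s\in X_{t'}$ to $x$. The nodes after $s$ on this chain have activation times $t'+1$ or $t'+2$.

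These nodes have the same activation times in the solo cascade of $s^{t'}$. For a node of time $t'+1$ this is immediate. A node of time $t'+2$ is not contacted by $s$ at time $t'+1$, since it would then have been activated earlier. It is therefore inactive at time $t'+1$ in the solo cascade, and its predecessor on the chain activates it at time $t'+2$. Hence $w\in D_j(s,t')$.

The set $X_{t'}$ depends only on lists of times less than $t'$, while the sets $D_j(s,t')$ depend only on lists of times at least $t'$. Taking expectations proves the lemma. □

Next we turn a large value of $f_{j,t}$ into actual spread.

LEMMA 2. *Let $|S|=r\ge k$. Activate at time $t$ a uniformly random subset $I\subseteq S$ of size $h=\lceil k/4\rceil$, and let $\beta$ be the expected spread. Then $f_{j,t}(S)\le16r\beta/k$ for $j\le2$. Moreover, there is a random set $Z$ with $\mathbb E|Z|\le5\beta$ such that*

$$f_{3,t}(S)\le 16r\beta/k+\mathbb E\,f_{1,t+2}(Z).$$

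*The last term is omitted if $t+2\ge n$.*

PROOF. Fix the lists. Say that $s\in S$ *touches* $v$ if $(v,t+1)\in L(s,t)$, and let $Z$ be the set of nodes touched by at least $r/k$ members of $S$. Each node of $Z$ is activated with probability at least $1-(1-1/k)^h\ge1-e^{-1/4}>1/5$. So $\mathbb E|Z|\le5\beta$.

For each $w\in\bigcup_{s\in S}D_j(s,t)$, fix an $s\in S$ with $w\in D_j(s,t)$. If $w=s$, then $w$ is activated with probability at least $h/r$. Otherwise, fix a chain of activations in the solo cascade of $s^t$, from $s$ to a node $x$ that has time at most $t+j-1$ and contacts $w$. The chain has at most two nodes besides $s$.

Call $w$ *exceptional* if $x$ has time $t+2$ and $x\in Z$. This requires $j=3$. All exceptional nodes lie in $\bigcup_{x\in Z}D_1(x,t+2)$. Since $Z$ depends only on lists of time $t$, their expected number is at most $\mathbb E f_{1,t+2}(Z)$.

Suppose that $w$ is not exceptional, and condition on $s\in I$, an event of probability $h/r\ge k/(4r)$. Any other member of $S$ now belongs to $I$ with probability

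$$\frac{h-1}{r-1}\le\frac{k}{4r}\le\frac14.$$

Thus $I$ contains another node of the chain with probability at most $1/2$. If $x$ has time $t+2$, then fewer than $r/k$ members of $S$ touch $x$, and $s$ is not among them. One of them belongs to $I$ with probability at most $1/4$. If neither event occurs, the chain keeps its activation times and $w$ is activated.

So every non-exceptional $w$ is activated with probability at least $k/(16r)$. Summing over $w$ and averaging over the lists proves the lemma. □

**The algorithm:** For every $t<n$ and $j\le3$, order the nodes greedily with respect to $f_{j,t}$. Form the following *candidates for time $t$*:

1. every single node;
2. one arbitrary set of $k$ nodes;
3. for each $j$ and each $r=k,\dots,N$, a uniformly random $\lceil k/4\rceil$-subset of the first $r$ nodes in the order for $f_{j,t}$.

A candidate of the third kind is a distribution over sets. The *value* of a candidate is its expected spread when it is activated at time $t$. The algorithm estimates all values by simulation, within a factor of 2, and uses the best candidate.

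To compute the orders, we replace $f_{j,t}$ by its average over polynomially many samples of the lists. By Hoeffding's inequality and a union bound over the $2^N$ sets, all these averages are within $1/20$ of their means with probability at least $0.9$. Greedy maximization of a monotone submodular function is a $(1-1/e)$-approximation at every size [13], and $f_{j,t}(S)\ge|S|$. So each greedy prefix has at least half the largest value of $f_{j,t}$ on sets of its size. We assume from now on that this holds and that the estimates are correct, which costs a constant factor in expectation.

Let $M$ be the largest value of a candidate. Put $\rho=M/k\ge1$ and $C=1300$.

LEMMA 3. *For every set of at most $k$ initiators, every $t$ and every $j\le3$,*

$$w_2\le97M,\qquad w_3\le2kM,\qquad w_{t+j}\le C\rho\max(w_t,M).$$

PROOF. Given $X\subseteq V$, apply Lemma 2 to the greedy prefix of size $r=\max(|X|,k)$. For $j\le2$ we get

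$$f_{j,t}(X)\le32\rho\,(|X|+k).\tag{1}$$

For $j=3$ we also apply (1) to $Z$, and get

$$f_{3,t}(X)\le32\rho(|X|+k)+64\rho(5M+k)\le32\rho|X|+416\rho M.\tag{2}$$

The sets $X_{t'}$ in Lemma 1 are disjoint subsets of $W_t$. Hence (1) gives $w_2\le k+32\rho\cdot3k\le97M$. Similarly, (1) and (2) give $w_{t+j}\le33\rho w_t+1248\rho M$. Finally, the single-node candidates give $f_{3,t}(X)\le|X|M$, so $w_3\le k+kM$. □

THEOREM 1. *For every contact model and every $n$, the algorithm runs in polynomial time and has ratio $O(N^{\gamma(n)})$. If $3\nmid n$, its ratio is $O((N/k)^{\gamma(n)})$. The constants are absolute. For tEIC, the algorithm can be run online with window $\min(3,n)$, at the cost of a further factor $n$.*

PROOF. Let $d=\lceil n/3\rceil$, and apply Lemma 3 to an optimal initiator set.

If $3\nmid n$, then $n\le2+3(d-1)$, so

$$\mathrm{OPT}\le97M(C\rho)^{d-1}\le k(C\rho)^d.$$

Hence $\mathrm{OPT}/M\le C(\mathrm{OPT}/k)^{1-1/d}\le C(N/k)^{1-1/d}$.

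If $n=3d$ with $d\ge2$, then

$$\mathrm{OPT}\le2kM(C\rho)^{d-1}=2C^{d-1}M^2\rho^{d-2}\le(CM)^d.$$

Hence $\mathrm{OPT}/M\le CN^{1-1/d}$.

If $n=3$, we multiply the bounds $w_3\le2kM$ and $w_3\le C\rho M$ to get $\mathrm{OPT}^2\le2CM^3$. Hence $\mathrm{OPT}/M\le(2CN)^{1/3}$.

In tEIC, $f_{j,t}$ depends only on $G^{t+1},\dots,G^{t+j}$. The bounds above on $f_{j,t}$ in terms of candidates for time $t$ count only nodes that these candidates activate by time $t+j$. So the lemmas remain true if the value of a candidate counts only the nodes active within three steps of its activation. The online algorithm picks $t$ uniformly at random in advance, and at time $t$ it uses the best candidate for that time under this truncated value. □

### 5.2 Matching Hardness

Let $\alpha(H)$ be the independence number of a graph $H$. We use the theorem of Zuckerman [17], which derandomizes that of Håstad [8]: *for every $\delta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(H)\ge\nu^{1-\delta}$ from those with $\alpha(H)\le\nu^\delta$.*

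In this subsection the model is tEIC, and all edges are undirected with probability 1. A node activated at time $t-1$ *fires* at step $t$.

**Gate trees:** The construction passes a set of labels down a tree and tests it every three steps. Its parameters are a graph $H$ on a set of *labels*, a list of *tests* $c_1,\dots,c_q$ (sets of labels), a number $K$ of copies, a depth $d$, and a start time $t_0$.

Take a complete $q$-ary tree of depth $d$. Each tree vertex $g$ has a *due time* $t_g=t_0+3\,\mathrm{depth}(g)$ and a *group* $Y_g$ of nodes $y_g(\ell,i)$, one for each label $\ell$ and each index $1\le i\le K$. If $g$ is not the root, it also has nodes $x_g(\ell,i)$ and $x'_g(\ell,i)$. Together with $Y_g$, these form its *cell*.

Let $g$ be an internal vertex, let $t=t_g$, and let $h$ be its $j$-th child. We add the following edges, for all $\ell$ and $i$.

| Step | Type | Edges |
|---|---|---|
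| $t+1$ | alarm | all pairs within $Y_g$ |
| $t+1$ | wire | $y_g(\ell,i)$ to $x_h(\ell,i)$ |
| $t+1$ | cut | $y_g(\ell,i)$ to every node $x'_h(\cdot,\cdot)$, if $\ell$ has an $H$-neighbor in $c_j$ |
| $t+2$ | wire | $x_h(\ell,i)$ to $x'_h(\ell,i)$ |
| $t+2$ | block | $y_g(\ell,i)$ to every node of $Y_h$, if $\ell\in c_j$ |
| $t+3$ | wire | $x'_h(\ell,i)$ to $y_h(\ell,i)$ |

The *zone* of $g$ consists of $Y_g$, the cells of its children, and these edges. Steps after $n$ are discarded. An internal vertex $g$ is *live* if some node of $Y_g$ fires at step $t_g+1$.

For use in Section 5.3 we also allow *rogue* nodes. A rogue node counts as active and fires at an arbitrary set of steps, each time reaching all its neighbors in that step. Initiators and rogue nodes are called *marked*. We assume that fewer than $K$ nodes are marked, and we fix an index $i^*$ that no marked node has. A zone is *busy* if it contains a marked node or if its vertex is live.

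LEMMA 4. *The following hold in a gate tree.*

*(a) In a zone that is not busy, no edge has an endpoint that fires at the step of that edge.*

*(b) A live non-root vertex whose cell has no marked node has a live parent.*

*(c) If $g$ is live, is not the root, and has no rogue node in $Y_g$, then no node $y_g(\ell,i^*)$ is active before time $t_g$.*

*(d) Let $g$ be live, and suppose that no node $y_g(\ell,i^*)$ is rogue or is active before time $t_g$. Let $S$ be the set of labels $\ell$ for which $y_g(\ell,i^*)$ is activated at time $t_g$. If the $j$-th child $h$ of $g$ is live and its cell has no marked node, then $c_j$ consists of isolated vertices of $H[S]$.*

PROOF. Write $t=t_g$.

(a) No node of the zone of $g$ fires at step $t+1$, because $g$ is not live and the nodes outside $Y_g$ have no earlier edges. During steps $t+1,t+2,t+3$, the nodes of the zone have no edges outside it. So none of them fires in these steps.

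(b) Let $h$ be the live vertex and $g$ its parent. Some $y_h(\ell,i)$ is activated at time $t+3$, and its only edge at that step is a wire. So $x'_h(\ell,i)$ is activated at time $t+2$. In the same way $x_h(\ell,i)$ is activated at time $t+1$, and $y_g(\ell,i)$ fires at step $t+1$.

(c) Before step $t$, the only edges at $Y_g$ are block edges, and over these all nodes of $Y_g$ have the same neighbors. If an unmarked node of $Y_g$ were active before time $t$, then all of $Y_g$ would be, and $g$ would not be live.

(d) Suppose that some $\ell\in c_j$ is not in $S$. An alarm edge activates $y_g(\ell,i^*)$ at time $t+1$. Its block edges then make all of $Y_h$ active by time $t+2$, so $h$ is not live. Suppose next that some $\ell\in S$ has a neighbor in $c_j$. The cut edges of $y_g(\ell,i^*)$ make all nodes $x'_h(\cdot,\cdot)$ active by time $t+1$. None of them fires at step $t+3$, so again $h$ is not live. □

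Given $H$ with $\nu\ge3$ vertices and constants $r\ge1$ and $d\ge2$, let $T(H,r,d)$ be the following gate tree. Its tests are the $q=\nu^r$ ordered $r$-tuples of labels, viewed as sets, and $K=\nu^3$, $t_0=0$. At the root only, the $K$ copies of each label are merged into one node. We ignore these merged nodes when choosing $i^*$. Lemma 4 remains valid, since its proof does not need the root nodes of index $i^*$ to be unmarked.

Below, the exponent in $\nu^{O(1)}$ is an absolute constant, and $\nu$ is large compared with $r$ and $d$. Each zone has at most $\nu^{O(1)}q$ nodes and edges, and the whole instance has at most $\nu^{O(1)}q^d$.

LEMMA 5. *Let $3d-2\le n\le3d$, and let $\Lambda=\alpha(H)^{r(d-1)}$. In $T(H,r,d)$, some set of at most $\nu$ initiators at time 0 has spread at least $q\Lambda$. With fewer than $K$ marked nodes, the number of busy zones is at most $\nu^{O(1)}\Lambda$ if no node is rogue, and at most $\nu^{O(1)}q\Lambda$ in general.*

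PROOF. Let $S$ be a maximum independent set, and activate at time 0 the root nodes with labels in $S$. Suppose that in a group $Y_g$ the nodes with labels in $S$ are activated at time $t_g$, and that the others are still inactive then. Consider a child whose test lies in $S$. No cut edge to it is used, since $S$ is independent. No block edge to it is used, since the nodes of $Y_g$ that fire at step $t_g+2$ have labels outside $S$. The wires therefore put the child in the same state at its own due time. By induction, $\Lambda$ vertices of depth $d-1$ are live. Each of them activates at least $q$ nodes in the cells of its children at step $3d-2$.

For the upper bounds, call a vertex an *origin* if it is the root or its cell has a marked node. There are at most $K$ origins. By Lemma 4(b), every live vertex is a live origin, or descends from one through live vertices that are not origins.

The isolated vertices of an induced subgraph form an independent set. So a live vertex that satisfies the hypothesis of Lemma 4(d) has at most $\alpha(H)^r$ live children that are not origins.

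If no node is rogue, every live vertex satisfies this hypothesis. This follows from Lemma 4(c), and at the root from $t_0=0$. Hence at most $Kd\Lambda$ vertices are live. If there are rogue nodes, the hypothesis can fail only at origins, each of which has $q$ children. Hence at most $Kdq\Lambda$ vertices are live. Finally, at most $2K$ zones contain a marked node. □

THEOREM 2. *For every fixed $n\ge3$ and every $0<\varepsilon<\gamma(n)$, it is NP-hard to approximate EvolveMaxSpread on $n$ snapshots within a factor $N^{\gamma(n)-\varepsilon}$, both for tEIC and for pEIC with general probabilities. For tEIC this holds even if the snapshots are undirected and all probabilities are 1.*

PROOF. Let $n\ge4$ and $d=\lceil n/3\rceil$, and take $T(H,r,d)$ with $k=\nu$. By Lemma 4(a), every active node lies in a busy zone. So Lemma 5 gives

$$q\,\alpha(H)^{r(d-1)}\le\mathrm{OPT}\le\nu^{O(1)}\,q\,\alpha(H)^{r(d-1)}.$$

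The two cases of the independent set problem are thus separated by a factor $\nu^{(1-2\delta)r(d-1)-O(1)}$, while $N\le\nu^{rd+O(1)}$. For small $\delta$ and large $r$, this factor exceeds $N^{1-1/d-\varepsilon}$.

For $n=3$, create for each vertex $\ell$ of $H$ a node $s(\ell)$ and nodes $x(\ell,i),y(\ell,i)$ for $1\le i\le\nu$. Give each $y(\ell,i)$ its own $\nu$ leaves. The edges are as follows.

- Step 1 joins $s(\ell)$ to every $x(\ell,i)$, and to every $y(\ell',i)$ with $\ell'$ adjacent to $\ell$ in $H$.
- Step 2 joins $x(\ell,i)$ to $y(\ell,i)$.
- Step 3 joins each $y(\ell,i)$ to its leaves.

Here $N=\Theta(\nu^3)$, and we set $k=\nu$. Activating at time 0 the nodes $s(\ell)$ of a maximum independent set gives spread at least $\alpha(H)\nu^2$.

Conversely, suppose that $y(\ell,i)$ is activated exactly at time 2, and that neither it nor $x(\ell,i)$ is an initiator. Then $s(\ell)$ is activated at time 0, and no $s(\ell')$ with $\ell'$ adjacent to $\ell$ is. Such labels $\ell$ form an independent set. So at most $\nu+\alpha(H)\nu$ of the nodes $y(\cdot,\cdot)$ fire at step 3. There are $O(\nu^2)$ nodes other than leaves, and hence $\mathrm{OPT}=\Theta(\alpha(H)\nu^2)$. The gap is $\Omega(\nu^{1-2\delta})$, which exceeds $N^{1/3-\varepsilon}$ for small $\delta$.

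For pEIC, make every snapshot complete and give the added edges probability 0. A node then makes all its attempts in the step after its activation, exactly as in tEIC. If positive probabilities are required, use $N^{-4}$ instead, which changes every spread by at most $1/N$. □

### 5.3 Uniform Probabilities and the SIR Model

Empirical studies usually take undirected snapshots and a common transmission probability. The next theorem shows that the problem remains hard in that setting. The case $\mu=1$ is tEIC with uniform probability $\lambda$.

THEOREM 3. *Fix $\lambda,\mu\in(0,1]$ and $\varepsilon\in(0,1)$. For SIR on undirected sequences of $O(\log N)$ snapshots, it is NP-hard to approximate EvolveMaxSpread within $N^{1-\varepsilon}$. If $\mu=1$, a number of snapshots depending only on $\varepsilon$ suffices. The same statements hold if all initiators must be activated at time 0.*

PROOF. Start from $T(H,r,d)$ with $3d$ steps, and replace each node $u$ by a *cluster* of $\nu$ nodes. For each edge of step $t$ and each of its two orientations $(u,v)$, build a *relay* $Q_0,Q_1,\dots,Q_\Delta$. Here $Q_0$ and $Q_\Delta$ are the clusters of $u$ and $v$, and the *interior* sets $Q_1,\dots,Q_{\Delta-1}$ consist of $\nu$ new nodes each. Join $Q_{l-1}$ completely to $Q_l$ at step $(t-1)\Delta+l$. Let $k=\nu^2$.

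Draw all infectious periods and transmission outcomes in advance. Call the draw *regular* if two conditions hold:

1. Every infectious period is shorter than $\Delta$.
2. In every relay and for every $0<l<\Delta$, each node of $Q_{l-1}$ is joined to each node of $Q_{l+1}$ by two successful transmissions through $Q_l$.

The first condition fails at a given node with probability $(1-\mu)^{\Delta-1}$. The second fails for a given pair with probability $(1-\lambda^2)^\nu$. So for a suitable $\Delta=O(\log\nu)$, or for $\Delta=3$ if $\mu=1$, the draw is regular with probability at least $1-1/N$. Irregular draws contribute at most 1 to any spread. Fix a regular draw.

Given the initiators, declare an original node $u$ rogue if its cluster, or the interior of a relay at $u$, contains an initiator. There are at most $2\nu^2<K$ rogue nodes. Say that $u$ fires at step $t$ if a node of its cluster is infectious at step $(t-1)\Delta+1$.

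Consider a relay from $u$ to $v$ for step $t$ with no initiator in its interior. An interior set has no edges before the step that joins it to its predecessor, so the relay never activates a node of $Q_0$. If $u$ fires at step $t$, then by condition 2 all of $Q_\Delta$ is active by time $t\Delta$. If $u$ does not fire, the relay activates no node of $Q_\Delta$.

Hence the cluster of a non-rogue node $v$ is activated all at once, at time $t\Delta$, where $t$ is the first step at which a current neighbor of $v$ fires. By condition 1, $v$ then fires at step $t+1$ only. The firing pattern is therefore a run of $T(H,r,d)$ with rogue nodes.

Also by condition 1, a non-rogue cluster is never infectious at a step divisible by $\Delta$, so it does not transmit backwards into a relay. Thus the interior of a relay contains an active node only if its edge has a rogue endpoint or an endpoint that fires at its step. By Lemma 4(a), all active nodes lie in the clusters and relays of busy zones. Lemma 5 now gives $\mathrm{OPT}\le\nu^{O(1)}q^2\Lambda$.

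In the other direction, activate at time 0 the entire clusters of the initiators from Lemma 5. On a regular draw this reproduces their cascade, so $\mathrm{OPT}\ge q\Lambda/2$. This solution uses only time 0.

The gap is $\nu^{(1-2\delta)r(d-1)-r-O(1)}$, and $N\le\nu^{rd+O(1)}$. For small $\delta$ and large $r$ and $d$, the gap exceeds $N^{1-\varepsilon}$. □

## 6. LIMITED LOOKAHEAD

We now turn to Problem 2. The lower bounds of this section need no complexity assumption. They use $k=1$ and deterministic diffusion, so they hold even if the algorithm observes the cascade.

### 6.1 The Monotone Models

Divide the sequence into $d=\lceil n/m\rceil$ consecutive *blocks* of at most $m$ snapshots. Let $\sigma_i(X)$ be the spread on block $i$ alone when $X$ is activated at its start, and let $B_i=\max_{|X|\le k}\sigma_i(X)$. Fix an optimal solution that activates $k$ nodes at time 0. Let $s_i$ be its expected number of active nodes after block $i$, so that $s_0=k$ and $s_d=\mathrm{OPT}$.

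LEMMA 6. *In each monotone model, $s_i\le5(B_i/k)\,s_{i-1}$.*

PROOF. Let $X$ be the random set of nodes active at the start of block $i$. Note that $|X|\ge k$.

*Models pEIC (fixed probabilities) and tELT.* Condition on the diffusion before the block. In pEIC, each edge into an inactive node either has failed or is untried. In tELT, the thresholds of the inactive nodes are independent, and each is conditioned only to exceed a known value. In both cases the expected number of active nodes after the block is at most $\sigma_i(X)$. It suffices to show that $\sigma_i$ is subadditive, since then $\sigma_i(X)\le\lceil|X|/k\rceil B_i\le2|X|B_i/k$. For pEIC this follows from submodularity [7, Theorem 1].

For tELT, take disjoint sets $X_1,X_2$ and independent uniform variables $U_v\in[0,1]$. Run one diffusion from $X_1$ with thresholds $U_v$, and a second from $X_2$ with thresholds $1-U_v$.

Define a third process, in which $X_1$ starts red and $X_2$ starts blue. Each uncolored node $v$ keeps two numbers $l_v,r_v$, initially 0. Suppose that in some step its red and blue in-neighbors have weights $R$ and $B$, with $R+B>l_v+r_v$. By a fixed rule, increase the two numbers to values $l'_v\le\max(l_v,R)$ and $r'_v\le\max(r_v,B)$ whose sum is $R+B$. Color $v$ red if $U_v\le l'_v$, and otherwise blue if $1-U_v\le r'_v$.

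Given the history of the third process, the variables $U_v$ of the uncolored nodes are independent and uniform on $(l_v,1-r_v)$. Also, $l_v+r_v$ is the largest weight that $v$ has seen. So $v$ is colored with probability $(R+B-l_v-r_v)/(1-l_v-r_v)$, and the colored set has the law of tELT started from $X_1\cup X_2$. A node that turns red has $U_v\le R$. By induction, red nodes are active in the first diffusion, and likewise blue nodes are active in the second. Hence $\sigma_i(X_1\cup X_2)\le\sigma_i(X_1)+\sigma_i(X_2)$.

*Model pELT.* We use the live-edge form of the model [7, 10]. Each node $v$ independently picks at most one *parent*, picking $u$ with probability $b_{uv}$, and is activated when it meets its parent after the parent has become active. The two forms agree: in both, an inactive node whose accumulated weight rises from $c$ to $c'$ is activated with probability $(c'-c)/(1-c)$, independently of other nodes.

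Let $\pi(v)=\Pr[v\in X]$, extended additively to sets, so that $\pi(V)=s_{i-1}\ge k$. Fix a node $w$. A *route* is a sequence of distinct nodes $w=v_0,\dots,v_l$ such that the edges $(v_l,v_{l-1}),\dots,(v_1,v_0)$ occur at increasing steps of the block. It is *open* if $v_{a+1}$ is the parent of $v_a$ for every $a<l$. The open routes are the prefixes of a longest one, whose node set we call $Q$. The node $w$ is active after the block exactly when $Q$ meets $X$.

Call a route *light* if $\pi(\{v_0,\dots,v_{l-1}\})<1$. Suppose that a given route $P$ is the shortest open route ending in $X$. Then $v_l$ was reached from an initiator, before the block, by a time-respecting path of parent edges that avoids $v_0,\dots,v_{l-1}$. The existence of such a path has probability at most $\pi(v_l)$, and is independent of the parents of $v_0,\dots,v_{l-1}$. So our supposition has probability at most $\Pr[P\text{ is open}]\,\pi(v_l)$.

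Summed over all light routes, this is at most $\mathbb E\min(2,\pi(Q))$. If the shortest open route ending in $X$ is not light, then $\pi(Q)\ge1$. Therefore

$$\Pr[w\text{ is active after block }i]\le3\,\mathbb E\min(1,\pi(Q)).$$

Now draw $k$ nodes independently from the distribution $\pi/s_{i-1}$. They meet $Q$ with probability at least $(1-1/e)(k/s_{i-1})\,\mathbb E\min(1,\pi(Q))$. Summing over $w$ gives $B_i\ge(1-1/e)\,k s_i/(3s_{i-1})$, which proves the lemma. □

THEOREM 4. *Let $d=\lceil n/m\rceil$. For pEIC with fixed probabilities, tELT and pELT, there is an algorithm with window $m$ and competitive ratio at most $5(N/k)^{1-1/d}$. For fixed $n$, every algorithm with window $m$ has ratio $\Omega(N^{1-1/d})$ on directed instances with $k=1$. This lower bound also holds for tEIC.*

PROOF. The algorithm picks a block $i$ uniformly at random. At the start of that block it sees the entire block, and it activates a set attaining $B_i$. By the inequality of arithmetic and geometric means and Lemma 6, its expected spread is at least

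$$\frac1d\sum_iB_i\ \ge\ \Big(\prod_iB_i\Big)^{1/d}\ \ge\ \frac k5\Big(\frac{\mathrm{OPT}}k\Big)^{1/d}.$$

The upper bound follows from $\mathrm{OPT}\le N$.

For the lower bound, take layers $V_0,\dots,V_n$, each a copy of $\{1,\dots,q\}^d$, and independent uniform digits $a_1,\dots,a_d\in\{1,\dots,q\}$. Snapshot $t$ has edges from $V_{t-1}$ to $V_t$ only. At the *branching* step $t=(i-1)m+1$, each node $(a_i,z)$ points to the $q$ nodes $(z,\cdot)$, and the other nodes have no out-edges. At every other step, each node points to its own copy. All probabilities and weights are 1, which is allowed because each node has at most one in-neighbor.

In all four models, activating $(a_1,\dots,a_d)\in V_0$ at time 0 activates all $q^d$ nodes of $V_n$.

An initiator chosen online at time $t$ can use only steps after $t$, and at most one branching step among these has been seen. That step multiplies the number of reached nodes per layer by at most $q$. An unseen branching step preserves the expectation of this number, since each node has $q$ out-neighbors with probability $1/q$. So the expected spread is at most $(n+1)q$. As $N=(n+1)q^d$, the ratio is $\Omega(N^{1-1/d})$ for some choice of the digits. □

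### 6.2 The Transient Cascade Model

In the monotone models, a window of length $m$ helps in every block. For transient cascades, its full length helps only once in the worst case.

THEOREM 5. *Fix $m\le n$, and let $d=1+\lceil(n-m)/\min(m,3)\rceil$. For tEIC, there is an algorithm with window $m$ and competitive ratio $O((N/k)^{1-1/d})$. Every algorithm with window $m$ has ratio $\Omega(N^{1-1/d})$ on instances with $k=1$.*

PROOF. Let $j=\min(m,3)$. Use the candidates of Section 5.1 built from the functions $f_{j',t}$ with $j'\le j$, with values truncated to $j$ steps as in the proof of Theorem 1. Add one further candidate: an optimal solution for the first $m$ snapshots, valued by its spread on them. Let $M$ be the largest value and $\rho=M/k$.

The algorithm chooses uniformly among $n+1$ options, namely the added candidate and the best candidate for each time. Each option can be carried out with window $m$, so the expected spread is $\Omega(M/n)$.

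For an optimal initiator set, the added candidate gives $w_m\le M+k\le2M$. The last inequality of Lemma 3 holds for our $j$, since its proof uses only the candidates that we kept. Applying it $d-1$ times gives $\mathrm{OPT}\le2M(C\rho)^{d-1}\le k(C\rho)^d$, and the upper bound follows.

If $m\le3$, then $d=\lceil n/m\rceil$, and the lower bound is that of Theorem 4. If $m=n$, there is nothing to prove. So let $3<m<n$.

Take $q^{d-1}$ *sources*. Each source has its own $q$ pairs of paths of length $m$, disjoint except at the source. The $t$-th edge of each path appears at step $t$. The two paths of a pair, with their nodes other than the source, have indices 1 and 2. Choose one source $s^*$ uniformly at random. The endpoints of each of its $q$ pairs form the root group of a gate tree with start time $m$, depth $d-1$, a single label, $K=2$, and $q$ tests that each consist of this label. Then $N=\Theta(q^d)$, and the first $m$ snapshots do not depend on $s^*$.

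If $s^*$ is activated at time 0, both nodes of the group of every internal vertex are activated at their due time. Since $m+3(d-2)+1\le n$, the spread is at least $q^d$.

Consider any other single initiator, and let $i^*$ be an index that it does not have. No group node of index $i^*$ is activated at its due time, because tracing its wire and path backwards would show that $s^*$ was activated at time 0.

The hypothesis of Lemma 4(d) holds at every live vertex. For a non-root vertex this is Lemma 4(c), and a root node has no edges before step $m$. So Lemma 4(d) applies with $S=\emptyset$. Together with Lemma 4(b), it shows that a non-root vertex is live only if its cell contains the initiator. A root is live only if the initiator lies on its pair of paths and is not the source.

Hence $O(1)$ zones are busy, each with $O(q)$ nodes. The first $m$ steps activate at most $2qm+1$ nodes. So the spread is $O(q)$.

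An online algorithm activates $s^*$ at time 0 with probability at most $q^{-(d-1)}$. Its expected spread is therefore $O(q)$, and its ratio is $\Omega(q^{d-1})=\Omega(N^{1-1/d})$. □

### 6.3 Summary of Results

Table 1 collects the optimal exponents of $N$. The two zero entries follow from the submodularity results of [7]. A dash marks a case that we do not determine.

**Table 1: Optimal exponents for fixed $n$ and worst-case budget. The first column of exponents assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.**

| Model | Known sequence, polynomial time | Window $m$, unrestricted time |
|---|---|---|
| tEIC | $\gamma(n)$ | $1-1/\big(1+\lceil (n-m)/\min(m,3)\rceil\big)$ |
| pEIC (general) | $\gamma(n)$ | – |
| pEIC (fixed) | $0$ | $1-1/\lceil n/m\rceil$ |
| tELT | – | $1-1/\lceil n/m\rceil$ |
| pELT | $0$ | $1-1/\lceil n/m\rceil$ |

## 7. DISCUSSION AND CONCLUSIONS

We determined the approximation exponent of the two non-monotone evolving cascade models for every fixed number of snapshots. We also determined the value of a lookahead window in four of the five settings of [7]. For transient cascades, both answers come from one fact. Over three steps, any cascade is covered by the solo cascades of its nodes. From the fourth step on, blocking can force many nodes to cooperate.

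These are worst-case results, and they are consistent with the good performance of greedy selection on real data [4, 7]. They show that any explanation of that performance must use further properties of the data. By Theorem 3, undirected contacts and uniform constant probabilities are not enough.

We have not determined the two missing entries of Table 1, or the exact exponent for a fixed number of snapshots when all edges have the same probability $\lambda<1$. It would also be interesting to find structural conditions on a graph sequence under which transient cascades admit a constant ratio.
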